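# The First-stage F Test Padded with Zeros: Sharp Gains from Observing Many Instruments without Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ instruments and $n$ observations, the corrected first-stage $F$ test and Bekker's variance both contain the factor $1-K/n$. We ask what becomes of this factor when the instruments are recorded for $N\ge n$ units, but the outcome and the endogenous regressor for only $n$. We consider homoscedastic models with $K$ proportional to $n$ and $\lim K/N<1$. The instruments are either Gaussian with unknown covariance, or form a balanced population, sampled at random, whose first stage is not concentrated on a few units. We show that one can fill in the missing values with zeros and run the corrected $F$ procedure on all $N$ rows. The factor becomes $1-K/N$, and $K$ may exceed $n$. Under normal errors, no test has higher worst-case local power. For Gaussian instruments and normal errors, we also derive in closed form the local minimax variance for the structural coefficient. A weighted, zero-padded LIML estimator attains it, whereas ordinary LIML is inefficient whenever $\lim N/n>1$.

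JEL Classification numbers: C12, C13, C26

## 1 Introduction

Applied researchers usually judge their instruments by the first-stage $F$ test of Stock and Yogo (2005, hereafter SY2005). Huang, Wang and Yao (2023, hereafter HWY) show that this test over-rejects when the number of instruments $K$ is proportional to the sample size $n$, and they correct it. Both their pretest and the Wald test that it screens are governed by
$$\sqrt{\frac{1-K/n}{2}}\;\frac{\mu^2}{\sqrt K},$$
where $\mu^2$ is the concentration parameter. The factor $1-K/n$ also appears in Bekker's (1994) variance for limited information maximum likelihood (LIML). It looks like the unavoidable cost of having only $n-K$ residual degrees of freedom.

In this paper, we ask which sample size belongs in that factor. Instruments are often recorded for more units than outcomes, as when a survey is linked to part of a register. HWY's own illustration draws at most 3,300 people from a census extract of 329,509. The likelihood of the extra rows does not involve the structural parameters, so LIML discards them. We show that they nevertheless matter at first order.

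Our first result is that the extra rows can be used by setting their outcome and regressor to zero. For Gaussian instruments, and for randomly sampled balanced populations, HWY's two-step procedure applies to the padded data with $n$ replaced by the total number of rows $N$. The concentration parameter is unchanged, but the zeros supply real residual degrees of freedom. Under normal errors, the padded test attains the local maximin power over all tests.

Our second result concerns estimation. For Gaussian instruments and $\sqrt K\ll\mu^2=O(n)$, the efficiency bound under normal errors is Bekker's formula with $K/n$ replaced by
$$e\,\frac Kn+(1-e)\frac KN .$$
The weight $e$ is itself the efficiency of the best estimator relative to one that knows the first stage. It therefore solves a quadratic equation. For balanced populations we obtain the same bound when $\sqrt K\ll\mu^2\ll K$.

This study adds to the literature on optimal inference with many instruments. Chao and Swanson (2005) and Mikusheva and Sun (2022, hereafter MS2022) identify $\mu^2/\sqrt K$ as the relevant scale. Hahn (2002), Chamberlain (2007), Chioda and Jansson (2009) and Anderson, Kunitomo and Matsushita (2010) prove optimality results, and Kolesár (2018) improves on LIML under non-normal errors. These papers use the instruments of the complete observations only. Two-sample IV (Angrist and Krueger, 1992) requires the regressor in the auxiliary sample. Our estimator is a regularized LIML in the spirit of Carrasco and Tchuente (2015), with a penalty matrix learned from the extra rows.

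The study is also related to work on unlabeled covariates in regression. Ingster, Tsybakov and Verzelen (2010) and Dicker (2014) exploit a known design covariance, and Verzelen and Gassiat (2018) show that such knowledge matters. Cai and Guo (2020) obtain semi-supervised rates under sparsity. Chen (2022) treats dense effects and leaves supplementary covariates for future work. In fixed dimension, Eaton and Kariya (1983) derive a locally best invariant test of independence with extra data. The usefulness of an ancillary design distribution recalls Brown's (1990) paradox, and zero filling is the device of Horvitz and Thompson (1952). To our knowledge, neither the padded procedure nor the sharp bounds for $N>n$ have appeared before.

Section 2 sets up the model. Section 3 develops the padded test, and Section 4 proves its optimality. Section 5 treats estimation, Section 6 evaluates the gains, and Section 7 concludes. Proofs are in Section 8.

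## 2 Model setup

For $i=1,\dots,N$, let
$$y_i=Y_i\beta+u_i,\qquad Y_i=Z_i'\pi+v_i,\qquad Z_i\in\mathbb R^K. \tag{1}$$
There are no included exogenous regressors. We observe every $Z_i$ and an indicator $d_i$, and we observe $(y_i,Y_i)$ only if $d_i=1$.

Let $X$ be the $N\times K$ matrix of all instruments. The symbols $Z,y,Y,u,v$ collect the complete rows. A circle denotes padding: $Y^\circ=(d_iY_i)_{i\le N}$, and similarly for $y^\circ,u^\circ,v^\circ$. Put
$$\alpha_n=\frac Kn,\quad a_n=\frac KN,\quad q_n=\frac nN,\qquad P=X(X'X)^{-1}X',\quad M=I-P,\quad P_b=P-a_nI,$$
and let $\theta=X\pi$. Parameters may vary with $n$.

**Assumption 1.** As $n\to\infty$, with $n\le N$, we have $\alpha_n\to\alpha\in(0,\infty)$ and $a_n\to a\in[0,1)$.

**Assumption 2.** $(u_i,v_i)'=\Omega_n^{1/2}\varepsilon_i$, where $\Omega_n\to\Omega$ and $\Omega$ is positive definite. The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero, identity covariance and finite fourth moments. They are independent of $X$ and the $d_i$.

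**Assumption 3.** One of the following holds.

- **(G) Gaussian instruments.** The $Z_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ unknown and positive definite but otherwise unrestricted. The first $n$ units are complete.
- **(B) Balanced population.** $X$ is nonrandom of rank $K$, $\Sigma=X'X/N$, and $N^{-1}\sum_i(P_{ii}-a_n)^2\to0$. The $d_i$ are i.i.d. Bernoulli$(q)$ for a fixed $q\in(0,1]$, and $n=qN$. For a fixed constant $c_4>3$, we have $N\sum_i\theta_i^4\le c_4(\sum_i\theta_i^2)^2$.

Design (B) includes, for example, judge dummies with equal caseloads in the population.

Write $\sigma_u^2,\sigma_v^2,\sigma_{uv}$ for the entries of $\Omega_n$, or for their limits in limiting statements. Define
$$r=\pi'\Sigma\pi,\qquad \mu^2=\frac{nr}{\sigma_v^2},\qquad \sigma_w^2=\sigma_v^2-\frac{\sigma_{uv}^2}{\sigma_u^2}.$$
Thus $\mu^2$ is the expected concentration parameter of the complete sample.

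## 3 The padded F test for many weak instruments

We first recall Theorem 1 of HWY. Take $N=n$, nonrandom instruments with $n^{-1}\sum P_{ii}^2\to\omega$, and i.i.d. errors with kurtosis $k=\mathrm E v_1^4/\sigma_v^4$. If $\mu^2=o(K)$, then
$$\sqrt n\Big(F-1-\frac{\mu^2}K\Big)\xrightarrow{d}N\Big(0,\ \frac2{\alpha(1-\alpha)}+\frac{(\omega-\alpha^2)(k-3)}{\alpha^2(1-\alpha)^2}\Big).\tag{2}$$
Variance corrections of this kind also appear in Anatolyev and Gospodinov (2011) and Calhoun (2011).

We now compute HWY's statistics as though the zeros were data:
$$F^\circ=\frac{Y^{\circ\prime}PY^\circ/K}{Y^{\circ\prime}MY^\circ/(N-K)},\qquad \hat\beta_B=\frac{Y^{\circ\prime}P_by^\circ}{Y^{\circ\prime}P_bY^\circ},\qquad W^\circ=\frac{(Y^{\circ\prime}P_bY^\circ)^2(\hat\beta_B-\beta)^2}{\hat\Psi}.$$
Here $\hat u=y^\circ-Y^\circ\hat\beta_B$ and
$$\hat\Psi=(1-a_n)\frac{\hat u'\hat u}N\,Y^{\circ\prime}P_bY^\circ+\frac{K}{N(N-K)}\Big[\hat u'M\hat u\;Y^{\circ\prime}MY^\circ+(Y^{\circ\prime}M\hat u)^2\Big].$$
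Thus $W^\circ$ is the Wald statistic of bias-corrected 2SLS, evaluated at the true $\beta$.

**Theorem 1.** *Under Assumptions 1–3, if $\mu^2/\sqrt K\to c\in[0,\infty)$, then*
$$\sqrt{\frac{K(N-K)}{2N}}\Big(F^\circ-1-\frac{\mu^2}K\Big)\xrightarrow{d}N(0,1),\qquad W^\circ\xrightarrow{d}\frac{\xi^2}{1-2\rho\,\xi/\nu+\xi^2/\nu^2}.$$
*The pair $(\xi,\nu)$ is normal with unit variances, means $0$ and $c\sqrt{(1-a)/2}$, and correlation $\rho=\sqrt2\,\sigma_{uv}/(\sigma_u^2\sigma_v^2+\sigma_{uv}^2)^{1/2}$.*

The intuition is simple. The regression of $Y^\circ$ on $X$ has coefficient $q_n\pi$, error variance close to $q_n\sigma_v^2$, and $N$ rows. Its concentration parameter is therefore still $\mu^2$, while its residual degrees of freedom are $N-K$.

The limit of $W^\circ$ belongs to the family found by MS2022 and HWY. Their tabulated first step thus gives the following procedure at level $\tau$.

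1. Set $C=C_0\sqrt{2/(1-K/N)}$, where $C_0$ is the MS2022 threshold for the tolerated Wald size. HWY use $C_0=2.5$.
2. Reject $H_0:\mu^2/\sqrt K\le C$ if
$$F_c^\circ=\sqrt{\frac{K(N-K)}{2N}}\Big(F^\circ-1-\frac C{\sqrt K}\Big)>\Phi^{-1}(1-\tau).$$

**Remark 1.** With SY2005's noncentral Chi-squared critical value, $F^\circ$ has limiting size $\Phi(\sqrt{1-a}\,\Phi^{-1}(\tau))$ at the boundary of $H_0$. Under (G) with $N/n\to\infty$, the classical critical values are therefore correct again, even if $K>n$.

Balance matters, because padding raises the kurtosis from $k$ to $k/q$. For unbalanced populations one should delete the diagonal of $P$, as in MS2022.

**Proposition 1.** *Let Assumptions 1, 2 and 3(B) hold with $\Omega_n=\Omega$, but replace balance by $N^{-1}\sum P_{ii}^2\to\omega$. Suppose $\mu^2=O(\sqrt K)$.*

*(i) With $b_N=(1-q)\sum_i(P_{ii}-a_n)\theta_i^2/\{K(1-a_n)\sigma_v^2\}$,*
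$$\sqrt N\Big(F^\circ-1-\frac{\mu^2}K-b_N\Big)\xrightarrow{d}N\Big(0,\ \frac2{a(1-a)}+\frac{(\omega-a^2)(k/q-3)}{a^2(1-a)^2}\Big).$$

*(ii) If $\omega<a$ and $\Upsilon^2=2\sum_iP_{ii}(1-P_{ii})$, then*
$$\frac{\sum_{i\ne j}P_{ij}Y_i^\circ Y_j^\circ}{\Upsilon\,Y^{\circ\prime}Y^\circ/N}-\frac{q\sum_i(1-P_{ii})\theta_i^2}{\Upsilon\sigma_v^2}\xrightarrow{d}N(0,1).$$

## 4 The power envelope

Fix $0\le C<C_1<C_2<\infty$, and test
$$H_0:\ \mu^2/\sqrt K\le C\qquad\text{against}\qquad H_1:\ C_1\le\mu^2/\sqrt K\le C_2.$$
The errors are normal, with unknown covariance in a compact neighbourhood of $I_2$ within the positive definite matrices. The parameters $\beta$ and $\pi$, and under (G) also $\Sigma$, are unknown. A test $\phi_n$ may be any function of the observed data.

**Theorem 2.** *Under Assumptions 1–3 with normal errors, every sequence of tests with $\limsup_n\sup_{H_0}\mathrm E\phi_n\le\tau$ satisfies*
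$$\limsup_n\ \inf_{H_1}\mathrm E\phi_n\le\Phi\Big(\sqrt{\tfrac{1-a}2}\,(C_1-C)-\Phi^{-1}(1-\tau)\Big).$$
*The $F_c^\circ$ test has asymptotic size $\tau$ and attains this bound.*

At $N=n$, Theorem 2 says that HWY's test is asymptotically maximin. Under (G), when $a<\alpha<1$, the padded test has a noncentrality larger than theirs by the factor $\sqrt{(1-a)/(1-\alpha)}$.

**Remark 2.** The probabilities average over the sampling of the instruments, with $\pi$ fixed beforehand. The gain is not claimed for a $\pi$ chosen after seeing the sample. This is why it does not contradict optimality results that condition on $Z$.

## 5 The efficiency bound for estimation

Let $\kappa_n=K\sigma_w^2/(nr)$, and let $e_n$ be the root in $(0,1)$ of
$$\kappa_n e=(1-e)\{1-e\alpha_n-(1-e)a_n\}.\tag{3}$$
The root exists and is unique, because the difference of the two sides is at most quadratic and changes sign on $[0,1]$. Define
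$$V_n=\frac{\sigma_u^2}{nr\,e_n}=\frac{\sigma_u^2}{nr}\Big[1+\frac{\kappa_n}{1-e_n\alpha_n-(1-e_n)a_n}\Big].\tag{4}$$
Explicitly, with $B_n=\kappa_n+1+\alpha_n-2a_n$,
$$\frac1{e_n}=\frac{B_n+\sqrt{B_n^2-4(\alpha_n-a_n)(1-a_n)}}{2(1-a_n)}.$$
For $N=n$, (4) is Bekker's variance. As $\kappa_n\to\infty$, we have $1/e_n\sim\kappa_n/(1-a_n)$.

For $t\ge0$, define
$$J(t)=Z(tZ'Z+a_nX'X)^{-1}Z',\qquad \hat\beta(t)=\arg\min_b\frac{(y-Yb)'J(t)(y-Yb)}{(y-Yb)'(y-Yb)}.$$
This is LIML on the padded data, with weight $K/(K+tN)$ on the padded rows. In particular, $\hat\beta(0)$ is unweighted padded LIML.

To choose $t$, let $\hat R^2$ be the largest squared uncentred canonical correlation between $(y^\circ,Y^\circ)$ and $X$. Let $\hat\ell$ be $(\hat R^2-a_n)/\{q_n(1-a_n)\}$ truncated to $[0,1-1/n]$, and put $\hat s=\hat\ell/(1-\hat\ell)$.

**Theorem 3.** *Let Assumptions 1–3 hold, with $r=r_n\to r_\infty\in[0,\infty)$ and $\sqrt n\,r_n\to\infty$.*

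*(i) Under (G), $\{\hat\beta(\hat s)-\beta\}/\sqrt{V_n}\xrightarrow{d}N(0,1)$.*

*(ii) If $r_\infty=0$, then $\{\hat\beta(0)-\beta\}/\sqrt{V_n}\xrightarrow{d}N(0,1)$ under either (G) or (B).*

For the lower bound, fix $\beta_0$, a positive definite $\Omega_0$, and $r_n$ as in Theorem 3. Take $\epsilon_n\to0$ with $\epsilon_n\sqrt n\,r_n\to\infty$. Let $\Theta_n$ consist of all parameters allowed by Assumption 3 for which
$$|\beta-\beta_0|\le\epsilon_n,\qquad\|\Omega_n-\Omega_0\|\le\epsilon_n,\qquad|r/r_n-1|\le\epsilon_n.$$
Evaluate $V_n$ at $(\Omega_0,r_n)$.

**Theorem 4.** *Let Assumption 1 hold and let the errors be normal. Assume either (G), or (B) with $r_\infty=0$. Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then every sequence of estimators $\tilde\beta_n$ satisfies*
$$\liminf_n\ \sup_{\Theta_n}\mathrm E\,\ell\Big(\frac{\tilde\beta_n-\beta}{\sqrt{V_n}}\Big)\ge\mathrm E\,\ell(\mathcal N),\qquad\mathcal N\sim N(0,1).$$
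*The estimators of Theorem 3 attain equality in their respective cases.*

Under (G) with $\alpha<1$, ordinary LIML is the case $N=n$ of Theorem 3. Its variance is (4) with $1-\alpha_n$ in the last denominator. It is therefore strictly inefficient whenever $a<\alpha$, although it is the maximum likelihood estimator for the whole data set.

## 6 A numerical illustration

The numbers in this section evaluate the formulas above for Gaussian instruments. They are not simulations or empirical estimates.

Table 1 uses the dimensions of HWY's subsamples from Angrist and Krueger (1991), with $N=329{,}509$. The actual quarter-of-birth instruments are unbalanced, so the table indicates only the scale of the possible gain.

**Table 1.** Strength $C$ needed for a reliable Wald test, with $C_0=2.5$.

| $n$ | $K$ | Without padding | With padding | Ratio |
|---|---|---|---|---|
| 330 | 180 | 5.24 | 3.54 | 1.48 |
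| 660 | 180 | 4.15 | 3.54 | 1.17 |
| 1650 | 1530 | 13.11 | 3.54 | 3.70 |
| 3300 | 1530 | 4.83 | 3.54 | 1.36 |

A modest number of extra rows already helps. Take $K/n=0.8$ and $\mu^2/\sqrt K=4$. The limiting power of the 5% test of $\pi=0$ is 0.35 for $N=n$, 0.71 for $N=2n$, and 0.88 for $N/n\to\infty$. Table 2 gives the gains in estimation.

**Table 2.** Asymptotic variance of ordinary LIML divided by the bound (4).

| $K/n$ | $N/n$ | $\kappa=1$ | $\kappa=10$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| 0.5 | 2 | 1.18 | 1.43 | 1.50 |
| 0.5 | $\infty$ | 1.32 | 1.83 | 2.00 |
| 0.8 | 2 | 1.92 | 2.79 | 3.00 |
| 0.8 | $\infty$ | 2.42 | 4.35 | 5.00 |

## 7 Conclusion

In the designs studied here, the degrees-of-freedom factor of the first-stage $F$ test depends on how often the instruments are observed. Padding with zeros recovers the whole available gain for the test. For Gaussian instruments, a single weight on the padded rows does the same for estimation.

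Several cases remain open. We have no optimality result for unbalanced populations, and our bound for $\mu^2\asymp n$ requires Gaussian instruments. Heteroscedastic errors, included controls and nonrandom selection of the complete units are also outside our assumptions.

## 8 Proofs of main results

We begin with Theorem 1 and Proposition 1. We then establish two lemmas needed for the bounds, and prove Theorems 2–4.

Let $\mathcal G$ be a symmetric $2\times2$ matrix whose distinct entries are independent centred normals, with variance 2 on the diagonal and 1 off it. We use the following standard CLT (de Jong, 1987; Wang, Su and Yao, 2014). Suppose $\varepsilon_i\in\mathbb R^2$ are i.i.d. with mean zero, identity covariance and finite fourth moments. Suppose $A$ is symmetric with zero diagonal, bounded norm and $\operatorname{tr}A^2\asymp N$. Then
$$(\operatorname{tr}A^2)^{-1/2}\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_j'\xrightarrow{d}\mathcal G.\tag{5}$$

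### 8.1 Proof of Theorem 1

Put $D=[u^\circ,Y^\circ]$, $m_n=q_n\sqrt{K(1-a_n)}$, $\lambda_n=\mu^2\sqrt{(1-a_n)/K}$ and $E_{22}=\operatorname{diag}(0,1)$.

**Lemma 1.** *Under Assumptions 1–3, if $\mu^2=o(K)$, then $D'D/n\xrightarrow{p}\Omega$ and*
$$Q:=m_n^{-1}D'P_bD=\sigma_v^2\lambda_n\{1+o_p(1)\}E_{22}+\Gamma_n,\qquad\Gamma_n\xrightarrow{d}\Omega^{1/2}\mathcal G\,\Omega^{1/2}.$$

*Proof.* The first claim follows from the law of large numbers and $r\to0$.

*Design (G).* A linear change of instruments leaves $P$ unchanged. We may therefore take $\Sigma=I$ and $\theta=\sqrt r\,x$, where $x$ is the first column of $X$. Given $x$ and the errors, $P-xx'/|x|^2$ is a uniformly distributed projection of rank $K-1$ in $x^\perp$. With $f=D'x/|x|$ and $\Xi=D'D-ff'$, this gives the representation in law
$$D'P_bD=(1-a_n)ff'+\Xi^{1/2}(\mathcal B-a_nI)\Xi^{1/2}.$$
Here $\mathcal B=(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2}$. The matrices $A_1,A_2$ are independent standard $2\times2$ Wisharts with $K-1$ and $N-K$ degrees of freedom, independent of $(f,\Xi)$.

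Since $(1-a_n)^2K+a_n^2(N-K)=K(1-a_n)$, the CLT applied to $(1-a_n)A_1-a_nA_2$ gives
$$N(\mathcal B-a_nI)/\sqrt{K(1-a_n)}\xrightarrow{d}\mathcal G.$$
Also, $x'u^\circ$ and $x'v^\circ$ are $O_p(\sqrt n)$, so
$$ff'=q_n\big[nr\{1+o_p(1)\}E_{22}+O_p(1+\mu)\big].$$
Hence $\Xi/n\xrightarrow{p}\Omega$. Dividing by $m_n$ and using $\mu=o(\sqrt K)$ proves the claim.

*Design (B).* Let $\delta_i=(d_i-q)\theta_i$, so that $Y^\circ=q\theta+\delta+v^\circ$. Let $A$ be either $P_b$ or $P-\operatorname{diag}P$. In both cases $\|A\|\le1$ and $|(A\theta)_i|\le|\theta_i|$.

The variances of $\delta'A\theta$ and $\delta'A\delta$ are therefore $O(\sum\theta_i^4)$. For the second, use $\sum_{i,j}A_{ij}^2\theta_i^2\theta_j^2\le\sum_i\theta_i^4$. Conditioning on the $d_i$ controls the cross terms with the errors. Without using balance, we obtain
$$(q\theta+\delta)'A(q\theta+\delta)=q^2\theta'A\theta+q(1-q)\sum_iA_{ii}\theta_i^2+O_p(|\theta|^2/\sqrt N),\tag{6}$$
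$$[u^\circ,v^\circ]'A(q\theta+\delta)=O_p(|\theta|)=o_p(\sqrt N).\tag{7}$$

Take $A=P_b$. The first term in (6) is $q(1-a_n)nr=m_n\sigma_v^2\lambda_n$. By balance and Cauchy–Schwarz, the second is $o(|\theta|^2)$.

The rows of $[u^\circ,v^\circ]$ are i.i.d. with covariance $q\Omega_n$. In their quadratic form with $P_b$, the diagonal part has mean zero and variance $o(N)$. For the off-diagonal part, $\sum_{i\ne j}P_{ij}^2\sim K(1-a_n)$, and (5) applies. ∎

Lemma 1 gives $D'MD=(1-a_n)D'D-D'P_bD=n(1-a_n)\{\Omega+o_p(1)\}$. Since
$$F^\circ-1=\frac{Y^{\circ\prime}P_bY^\circ}{a_nY^{\circ\prime}MY^\circ},$$
it follows that $\sqrt{K(1-a_n)}\,(F^\circ-1)=Q_{22}/\sigma_v^2+o_p(1)$. This is the first claim of Theorem 1.

Next, $\hat\beta_B-\beta=t:=Q_{12}/Q_{22}=O_p(1)$, and $\hat u=u^\circ-tY^\circ$. The first term of $\hat\Psi$ is $O_p(q_nm_n)=o_p(m_n^2)$. Therefore
$$\hat\Psi/m_n^2=\sigma_u^2\sigma_v^2+\sigma_{uv}^2-4\sigma_v^2\sigma_{uv}t+2\sigma_v^4t^2+o_p(1).$$
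Now $W^\circ=m_n^2Q_{12}^2/\hat\Psi$. The second claim follows by continuous mapping, with $\xi$ and $\nu$ the limits of $Q_{12}/(\sigma_u^2\sigma_v^2+\sigma_{uv}^2)^{1/2}$ and $Q_{22}/(\sqrt2\sigma_v^2)$. ∎

### 8.2 Proof of Proposition 1

By (6) and (7),
$$Y^{\circ\prime}P_bY^\circ=v^{\circ\prime}P_bv^\circ+q^2(1-a_n)|\theta|^2+q(1-q)\sum_i(P_{ii}-a_n)\theta_i^2+o_p(\sqrt N).$$
Both $a_nY^{\circ\prime}MY^\circ$ and $a_nv^{\circ\prime}Mv^\circ$ equal $qK(1-a_n)\sigma_v^2\{1+o_p(1)\}$. Part (i) follows by applying (2) to the regression of $v^\circ$ on $X$, whose errors are i.i.d. with kurtosis $k/q$.

For (ii), apply (5)–(7) with $A=P-\operatorname{diag}P$. Here $2\operatorname{tr}A^2=\Upsilon^2\asymp N$ and $\theta'A\theta=\sum(1-P_{ii})\theta_i^2$, while $Y^{\circ\prime}Y^\circ/N\xrightarrow{p}q\sigma_v^2$. ∎

### 8.3 Two lemmas for the bounds

Let $G=J(0)$, with eigenvalues $g_i$, so that $J(t)=G(I+tG)^{-1}$. Under (B) the dimension of $G$ is $\sum d_i=n\{1+o_p(1)\}$.

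Let $\bar g$ be the mean of the $g_i$, and let $H_n(s)$ be the harmonic mean of the $1+sg_i$. The gap between the arithmetic and harmonic means is
$$\mathcal I_n(s)=1+s\bar g-H_n(s).$$
It will turn out to be the information per observation. Under (G), the spectrum of $G$ follows a rescaled Wachter (1980) law, but we derive what we need directly.

**Lemma 2.** *Under Assumptions 1 and 3, $\|G\|$ is bounded by a constant with probability tending to one, and*
$$\bar g\xrightarrow{p}1,\qquad n^{-1}\operatorname{tr}(G-I)^2\xrightarrow{p}(1-a)/\alpha.$$
*Let $s_n>0$ converge to a finite limit, which under (B) is zero. Let $e_n$ solve (3) with $\kappa_n=\alpha_n/s_n$. Then $\mathcal I_n(s_n)/(s_ne_n)\xrightarrow{p}1$ and $s_ne_n\asymp s_n^2$.*

*Proof. Design (G).* Take $\Sigma=I$. The singular values of a $p\times K$ standard normal matrix lie between $\sqrt p-\sqrt K-t$ and $\sqrt p+\sqrt K+t$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). Hence, for some $c>0$, the event
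$$\mathcal A=\Big\{\sum_{j\ne i}Z_jZ_j'\succeq cNI\ \text{ for all }i\le N\Big\}$$
has probability tending to one. The same inequality bounds $\|Z\|^2$ by a multiple of $n$, which proves the bound on $\|G\|$.

Fix $s>0$. Write $R=sZ'Z+a_nX'X=\sum_ic_iZ_iZ_i'$, where $c_i=sd_i+a_n$. Put
$$R_i=R-c_iZ_iZ_i',\qquad x_i=Z_i'R_i^{-1}Z_i,\qquad x=\operatorname{tr}R^{-1}.$$
On $\mathcal A$ we have $\|R_i^{-1}\|\le1/(cK)$. Given $R_i$, the variable $x_i$ has mean $\operatorname{tr}R_i^{-1}$ and variance $2\operatorname{tr}R_i^{-2}$. Also $0\le\operatorname{tr}R_i^{-1}-x\le\|R_i^{-1}\|$. Thus $\mathrm E[|x_i-x|1_{\mathcal A}]=O(n^{-1/2})$, uniformly in $i$.

The Sherman–Morrison formula gives
$$K=\sum_{i\le N}\frac{c_ix_i}{1+c_ix_i},\qquad\operatorname{tr}J(s)=\sum_{i\le n}\frac{x_i}{1+c_ix_i}.$$
Since $\sum c_i=O(n)$, replacing every $x_i$ by $x$ costs $o_p(n)$. Put $z=x/(1+a_nx)=O_p(1)$, and use $1/H_n(s)=1-s\operatorname{tr}J(s)/n$. We obtain
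$$\alpha=\frac{(s+a)z}{1+sz}+(\alpha-a)z+o_p(1),\qquad H_n(s)=1+sz+o_p(1).$$
The right side of the first equation is strictly increasing in $z\ge0$. Without the remainder, substituting $z=1-e$ turns that equation into (3), at the limiting ratios and with $\kappa=\alpha/s$. Denoting its root by $e(s)$, we conclude that
$$H_n(s)\xrightarrow{p}1+s\{1-e(s)\}.\tag{8}$$

These transforms determine a law on a compact interval. The spectral distribution of $G$ and its moments therefore converge in probability. For spectra in that interval, uniformly as $s\to0$,
$$H_n(s)=1+s\bar g-s^2\operatorname{var}(g)+O(s^3).\tag{9}$$
By (3), $e(s)=s(1-a)/\alpha+O(s^2)$. Comparing (8) with (9) for the limiting law identifies its mean as $1$ and its variance as $(1-a)/\alpha$.

*Design (B).* Here $G$ is a principal submatrix of $P/a_n$, so $\|G\|\le1/a_n$. We have $\mathrm E\operatorname{tr}G=n$ and, by balance,
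$$\mathrm E\operatorname{tr}(G-I)^2=a_n^{-2}q^2K(1-a_n)+o(N)=n(1-a)/\alpha+o(n).$$
Changing one $d_i$ changes either trace by $O(1)$. By the Efron–Stein inequality, both variances are $O(N)$.

Finally, the claim about $\mathcal I_n(s_n)$ follows from (9) when $s_n\to0$. When $s_n$ has a positive limit, it follows from (8) and equicontinuity of $H_n$. ∎

For the lower bounds we want the first stage to be a Gaussian random effect, as in Zellner (1986) and Chamberlain and Imbens (2004). Under (G), their prior depends on the realized $X$, so it is not a prior on the parameters. The next lemma removes this obstacle. The use of the triangular group follows Giri and Kiefer (1964).

**Lemma 3.** *Under Assumptions 1 and 3, there is a proper prior on a vector $\pi^*$, jointly with $\Sigma$ under (G), with the following properties.*

*(i) $\pi^{*\prime}\Sigma\pi^*=1+O_p(K^{-1/2})$.*

*(ii) The law of $(X,X\pi^*)$ is within $1/n$ in total variation of the law that has the same $X$-marginal and satisfies $X\pi^*\mid X\sim N(0,P/a_n)$.*

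*(iii) Under (B), $X\pi^*$ satisfies the fourth-moment restriction with probability tending to one.*

*Proof. Design (B).* Draw $X\pi^*\sim N(0,P/a_n)$. Then $\pi^{*\prime}\Sigma\pi^*\sim\chi_K^2/K$. The sum $\sum_i(X\pi^*)_i^4$ has mean $3a_n^{-2}\sum P_{ii}^2\sim3N$ and variance $O(\sum_{i,j}P_{ij}^2)=O(N)$. Since $c_4>3$, (iii) follows.

*Design (G).* Let $X_0=UT$ be the QR decomposition of an $N\times K$ standard normal matrix. By Bartlett's decomposition, $U$ is independent of the upper triangular matrix $T$. The entries of $T$ are independent, with $T_{jj}\sim\chi_{N-j+1}$ and $T_{jl}\sim N(0,1)$ for $l>j$.

Independently, for each $j$, let $b_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{N-j+1}$. Starting from $j=K$, define
$$\eta_j=b_j\Big(1-\sum_{l>j}\eta_l^2\Big)^{1/2}.$$
Then $T_{jj}b_j$ is exactly standard normal. Condition on the $b_l$ and the rows of $T$ with index $l>j$. The variable
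$$(T\eta)_j=T_{jj}\eta_j+\sum_{l>j}T_{jl}\eta_l$$
is then a sum of two independent centred normals whose variances add to one. Hence $T\eta\sim N(0,I_K)$.

Moreover, $1-|\eta|^2=\prod_j(1-b_j^2)$, and $1-b_j^2\sim\mathrm{Beta}((N-j)/2,1/2)$. Thus $|\eta|^2\sim\mathrm{Beta}(K/2,(N-K)/2)$, and $|\eta|^2/a_n$ has mean one and variance at most $2/K$.

The group of upper triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries probability measures $\Pi_k$ such that, for $B\sim\Pi_k$, the total variation distance between $gB$ and $B$ tends to zero for every fixed $g$ (Reiter's condition; see Bondar and Milnes, 1981). Draw $B\sim\Pi_k$ independently, and set
$$\Sigma=B'B,\qquad\pi^*=a_n^{-1/2}B^{-1}\eta,\qquad X=X_0B.$$
Given $(\Sigma,\pi^*)$, the rows of $X$ are i.i.d. $N(0,\Sigma)$. Also $\pi^{*\prime}\Sigma\pi^*=|\eta|^2/a_n$, which proves (i).

Now $(X,X\pi^*)=(UTB,\ a_n^{-1/2}UT\eta)$. Condition on $(U,T,\eta)$ and apply dominated convergence. As $k\to\infty$, the distance from the law of $(UB,\ a_n^{-1/2}UT\eta)$ tends to zero. In the latter pair, $U$, $B$ and $T\eta$ are independent, and $UU'$ is the projection onto the columns of $UB$. It therefore has the conditional law required in (ii).

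Restoring the original $X$-marginal at most doubles the distance. Taking $k$ large for each $n$ completes the proof. ∎

We call the approximating law in (ii) the *random-effects law*. Under it, $Z\pi^*\sim N(0,G)$ given $X$ and the $d_i$. Lemma 2 still applies, because the law of $G$ does not depend on $\Sigma$.

We also need one Gaussian expansion. Suppose $\Delta$ is symmetric with $\|\Delta\|\to0$ and $\operatorname{tr}\Delta^2=O(1)$. At $\zeta\sim N(0,I)$, a Taylor expansion of the log likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$ gives
$$\tfrac12(\zeta'\Delta\zeta-\operatorname{tr}\Delta)-\tfrac14\operatorname{tr}\Delta^2+o_p(1).\tag{10}$$
By Lyapunov's theorem, the first term is asymptotically normal with variance $\frac12\operatorname{tr}\Delta^2$.

### 8.4 Proof of Theorem 2

Choose $c_1\in(C_1,C_2)$ and $c_0\in[0,C)$, with $c_0=0$ if $C=0$. For $j=0,1$, put $r^{(j)}=c_j\sqrt K/n$ and take
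$$\beta=0,\qquad\Omega_n=\operatorname{diag}(1,1-r^{(j)}),\qquad\pi=\sqrt{r^{(j)}}\,\pi^*.$$
By Lemma 3, these priors give $H_0$ and $H_1$, respectively, probability tending to one.

Under the random-effects law, the distribution of $(X,(d_i),y)$ does not depend on $j$. Conditionally on these variables,
$$Y\sim N\big(0,\ I+r^{(j)}(G-I)\big).$$
Apply (10) with $\Delta=(r^{(1)}-r^{(0)})(G-I)\{I+r^{(0)}(G-I)\}^{-1}$. By Lemma 2,
$$\tfrac12\operatorname{tr}\Delta^2\xrightarrow{p}(1-a)(c_1-c_0)^2/2.$$
The Neyman–Pearson lemma bounds the limiting average power by $\Phi\big(\sqrt{(1-a)/2}\,(c_1-c_0)-\Phi^{-1}(1-\tau)\big)$. Letting $c_0\to C$ and $c_1\to C_1$ gives the bound.

For size and attainment, take any sequence of parameters in $H_0$ or $H_1$. Apply Theorem 1 along subsequences on which $\Omega_n$ and $\mu^2/\sqrt K$ converge. ∎

### 8.5 Proof of Theorem 3

Put $\gamma=\sigma_{uv}/\sigma_u^2$ and $s_n=r_n/\sigma_w^2\to s$. Define
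$$\tilde u=u/\sigma_u,\qquad\tilde w=(v-\gamma u)/\sigma_w,\qquad\vartheta=Z\pi/\sigma_w,\qquad\tilde Y=\vartheta+\tilde w,\qquad\tilde D=[\tilde u,\tilde Y].$$
Then $S:=\tilde D'\tilde D/n\xrightarrow{p}\operatorname{diag}(1,1+s)$.

*Step 1: an expansion for LIML.* Let $\tilde Q$ be a positive multiple of $\tilde D'\{J(t)-cI\}\tilde D$, where the scalars $t$ and $c$ may be random. Suppose $\tilde Q_{11},\tilde Q_{12}=O_p(1)$ and $\tilde Q_{22}\xrightarrow{p}\infty$. We claim that
$$\hat\beta(t)-\beta=\frac{\sigma_u}{\sigma_w}\,\frac{\tilde Q_{12}+o_p(1)}{\tilde Q_{22}}.\tag{11}$$

Indeed, $y-Yb$ is proportional to $\tilde u-\psi\tilde Y$, where $b-\beta=\sigma_u\psi/(\sigma_w+\gamma\sigma_u\psi)$. The minimizing direction $(1,-\hat\psi)'$ is an eigenvector for the smallest root $\hat\lambda$ of $\det(\tilde Q-\lambda S)=0$.

This root is at most $\tilde Q_{11}/S_{11}$. It is also at least $-O_p(1)$, since $\tilde Q$ is a nonnegative definite matrix plus $O_p(1)$. The second row of the eigenvector equation gives
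$$\hat\psi=\frac{\tilde Q_{12}-\hat\lambda S_{12}}{\tilde Q_{22}-\hat\lambda S_{22}},$$
and (11) follows because $S_{12}=o_p(1)$.

*Step 2: part (ii).* Take $\tilde Q=a_n\tilde D'(G-I)\tilde D/m_n$, which is the matrix $Q$ of Lemma 1 in the new coordinates. Then $\tilde Q_{11}=O_p(1)$, $\tilde Q_{12}\xrightarrow{d}N(0,1)$, and
$$\tilde Q_{22}=(\sigma_v^2\lambda_n/\sigma_w^2)\{1+o_p(1)\}\xrightarrow{p}\infty.$$
By (11), the asymptotic variance is $\sigma_u^2\kappa_n/\{nr_n(1-a_n)\}\sim V_n$.

*Step 3: two consequences of (G).* First, given $P$ and $|\theta|$, the vector $\theta$ is uniform on a sphere in the range of $P$, and $|\theta|^2\sim r_n\chi_N^2$.

Let $A$ be a function of $G$ that is symmetric and commutes with $G$, with $\|A\|=O_p(1)$. Conditionally on $P$ and $|\theta|$, the form $(Z\pi)'A(Z\pi)$ has mean $(|\theta|^2/N)\operatorname{tr}GA$. Its variance is at most $2(|\theta|^2/N)^2\operatorname{tr}(GA)^2$. Hence
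$$n^{-1}\vartheta'A\vartheta=s_n\{n^{-1}\operatorname{tr}GA+o_p(1)\}.\tag{12}$$

Second, the law of $X$ is invariant under orthogonal transformations of its first $n$ rows. We may thus multiply $\mathcal E=[\tilde u,\tilde w]$ by an independent Haar orthogonal matrix without changing the law of our estimators. Equivalently, we may replace $\mathcal E$ by $\mathcal E^*\Lambda_n$, where $\mathcal E^*=[u^*,w^*]$ is standard normal and independent of $X$, and
$$\Lambda_n=(\mathcal E^{*\prime}\mathcal E^*)^{-1/2}(\mathcal E'\mathcal E)^{1/2}\xrightarrow{p}I_2.$$

By (12) and Lemma 2,
$$\tilde D'G\tilde D/n\xrightarrow{p}\operatorname{diag}\big(1,\ 1+s+s(1-a)/\alpha\big).$$
Since $\hat R^2/a_n$ is the largest eigenvalue of this matrix relative to $S$, we obtain $\hat\ell\xrightarrow{p}s/(1+s)$. Thus $\hat s-s_n\xrightarrow{p}0$.

*Step 4: part (i).* Let $\bar J(t)=J(t)-\{n^{-1}\operatorname{tr}J(t)\}I$, and take $\tilde Q=n^{-1/2}\tilde D'\bar J(\hat s)\tilde D$. Both $\bar J(t)$ and its derivative in $t$ have trace zero and norm $O_p(1)$, uniformly in $t\ge0$.

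Given $X$, consider the entries of $n^{-1/2}\mathcal E^{*\prime}\bar J(t)\mathcal E^*$ and $n^{-1/2}\mathcal E^{*\prime}\bar J(t)\vartheta$. These entries and their derivatives are centred, with variances $O_p(1)$ uniformly in $t$. Integrating the squared derivatives and applying Cauchy–Schwarz shows that the entries are Hölder continuous of order $1/2$ on bounded intervals, with constant $O_p(1)$. Also, $\vartheta'\bar J(t)\vartheta$ is Lipschitz in $t$ with constant $O_p(ns_n)$.

We may therefore replace $\hat s$ by $s_n$ and $\Lambda_n$ by $I_2$. Writing $\bar J=\bar J(s_n)$, we get $\tilde Q_{11}=O_p(1)$ and
$$\tilde Q_{12}=n^{-1/2}u^{*\prime}\bar J(\vartheta+w^*)+o_p(1),\qquad\tilde Q_{22}=\sqrt n\,s_n\{n^{-1}\operatorname{tr}G\bar J+o_p(1)\}+O_p(1).$$

Put $L=I+s_nG$, $H=H_n(s_n)$ and $\mathcal I=\mathcal I_n(s_n)$. Then $s_nH\bar J=I-HL^{-1}$, and the definition of the harmonic mean gives
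$$\operatorname{tr}L(I-HL^{-1})=\operatorname{tr}L(I-HL^{-1})^2=n\mathcal I.$$
Since $\operatorname{tr}\bar J=0$ and $\mathcal I$ has exact order $s_n^2$,
$$\tilde Q_{22}=\frac{\sqrt n\,\mathcal I}{s_nH}\{1+o_p(1)\}\xrightarrow{p}\infty.$$

Given $(X,w^*)$, the leading term of $\tilde Q_{12}$ is centred normal. By (12), its variance is
$$n^{-1}\operatorname{tr}L\bar J^2+o_p(1)=\frac{\mathcal I}{(s_nH)^2}+o_p(1),$$
which has a positive limit. By (11) and Lemma 2, $\hat\beta(\hat s)-\beta$ is asymptotically normal with variance $\sigma_u^2/(\sigma_w^2ns_ne_n)=V_n$. ∎

### 8.6 Proof of Theorem 4

Evaluate $\sigma_u,\sigma_w,\gamma,s_n,e_n$ at $(\Omega_0,r_n)$. For fixed $h\in\mathbb R$, put
$$b=h/\sqrt{ns_ne_n},\qquad H^*=1+s_n(1-e_n),\qquad\vartheta=\sqrt{s_n}\,Z\pi^*,$$
with $\pi^*$ from Lemma 3. For independent standard normal vectors $\zeta_1,\zeta_2$, generate
$$\tilde Y=\vartheta+\zeta_2,\qquad\tilde y=b\vartheta+\zeta_1+b(1-H^*)\zeta_2,$$
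$$Y=\sigma_w\tilde Y+\gamma\sigma_u\tilde y,\qquad y=\beta_0Y+\sigma_u\tilde y.$$
The map from $(\tilde y,\tilde Y)$ to $(y,Y)$ is invertible and does not depend on $h$.

This is model (1) with normal errors of covariance $\Omega_0+O(b)$, with
$$\pi=(\sigma_w+b\gamma\sigma_u)\sqrt{s_n}\,\pi^*,\qquad\beta=\beta_0+\frac{b\sigma_u}{\sigma_w+b\gamma\sigma_u}=\beta_0+\sqrt{V_n}\,\{h+o(1)\}.$$
Both $b=O(1/(\sqrt n\,r_n))$ and $K^{-1/2}$ are $o(\epsilon_n)$. The prior therefore gives $\Theta_n$ probability tending to one. Since $\ell$ is bounded, Lemma 3 lets us compute average risks under the random-effects law, at a cost of $o(1)$.

Under that law, condition on $X$ and the $d_i$, and rotate to the eigenbasis of $G$. With $L_i=1+s_ng_i$, the pairs $(\tilde y_i,\tilde Y_i)$ are independent centred normals with
$$\operatorname{Var}\tilde Y_i=L_i,\qquad\operatorname{Cov}(\tilde y_i,\tilde Y_i)=b(L_i-H^*),\qquad\operatorname{Var}\tilde y_i=1+O_p(b^2s_n),$$
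where the last bound is uniform in $i$.

Apply (10) relative to $h=0$. The change in $\operatorname{Var}\tilde y_i$ contributes $O_p(nb^4s_n^2)=O_p(1/(ns_n^2))=o_p(1)$ to $\operatorname{tr}\Delta^2$. The covariances are $O_p(bs_n)=O_p(n^{-1/2})$, uniformly in $i$.

With $H$ and $\mathcal I$ as in Section 8.5, the average of $(L_i-H^*)^2/L_i$ equals
$$\mathcal I+\frac{(H-H^*)^2}{H}.$$
By Lemma 2, $H-H^*=s_n(\bar g-1)-(\mathcal I-s_ne_n)=o_p(s_n)$. The average is therefore $s_ne_n\{1+o_p(1)\}$.

Consequently, the log likelihood ratio is $h\mathcal N_n-h^2/2+o_p(1)$, where
$$\mathcal N_n=(ns_ne_n)^{-1/2}\sum_i\frac{L_i-H^*}{L_i}\,\tilde y_i\tilde Y_i\xrightarrow{d}N(0,1)\quad\text{under }h=0.$$

For such a locally asymptotically normal family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of statistics $T_n$ satisfies
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\mathrm E_h\ell(T_n-h)\ge\mathrm E\,\ell(\mathcal N).$$
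Take $T_n=(\tilde\beta_n-\beta_0)/\sqrt{V_n}$. Since $\ell$ is uniformly continuous, the lower bound follows.

Finally, Theorem 3 holds along every sequence of parameters in $\Theta_n$. Along such a sequence, the value of (4) is asymptotically equivalent to its value at $(\Omega_0,r_n)$. The estimators of Theorem 3 therefore attain the bound. ∎
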